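# What Global Optimization Networks Can Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

A global optimization network (GON) composes a unimodal function with an invertible map, so its maximizer is found by one inversion. We determine which functions GONs approximate in every dimension $D$. The uniform limits of GONs are exactly the functions with cellular superlevel sets, and one topological quantity gives the best error for any target to within a factor of two.

Whether finite networks reach this class depends on the dimension. For $D\le3$ they do, at a computable rate. For $D=4$ they do not: one GON is approximated by such networks no better than by a constant. For $D\ge5$ they do, but no computable function bounds the required size, and the best error cannot be estimated by any algorithm. Conditioning on $M$ further inputs multiplies the worst-case error by $\Theta(M)$.

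## 1 Introduction

We study the expressive power of surrogate models whose maximizer is known by construction. Zhao et al. (2022) introduced the GON $h(x)=u(c(x))$, where $c$ is invertible and $u$ is non-increasing along rays from the origin. A global maximizer of $h$ is $c^{-1}(0)$. Their aim was a class more flexible than concave functions that still rules out spurious peaks.

They showed that continuous 1D GONs are exactly the unimodal functions, and that piecewise linear functions (PLFs) approximate all of them. For $D\ge2$ they showed that GONs strictly contain the unimodal functions, and they suggested deeper invertible layers for more flexibility. This leaves three questions.

1. Which functions can a GON fit?
2. Can finite networks reach all of them, and at what size?
3. What is lost when the maximizer must depend on conditional inputs?

Theorem 1 answers the first question. Theorems 2 and 3 answer the second, as summarized in Table 1. Theorem 4 answers the third.

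**Table 1:** Approximating continuous GONs by finite networks.

| Dimension | Are networks dense? | Size needed to match a lattice of mesh $1/n$ |
|---|---|---|
| $D\le 3$ | yes | bounded by a computable function of $n$ |
| $D=4$ | no | no size suffices |
| $D\ge5$ | yes | finite, but with no computable bound |

An unconstrained lattice of mesh $1/n$ has $(2n+1)^D$ parameters. From five inputs on, building the shape constraint into the architecture can therefore cost more than any computable function of that number. This remains true if PLFs are replaced by ReLU coupling layers or any other semialgebraic layers.

## 2 Related Work

The results connect shape-constrained models with the topology of Euclidean space. We describe the closest work in each area.

### 2.1 Closest Related Work on Invertible Layers

Convex functions of invertible maps appear as models in Sapkota and Bhattarai (2021) and Wang et al. (2024), and as hidden convexity in Fatkhullin et al. (2024). Results on representability are one-sided. Smooth Lyapunov functions with one critical point can be made radial by a change of variables (Grüne et al., 1999; Kvalheim and Sontag, 2025). In the other direction, connected sublevel sets are necessary for invexity under a growth condition (Thoma et al., 2026), and contractibility is necessary for convexification (arXiv:2612.42821). Our condition is necessary and sufficient, is quantitative, and assumes only continuity.

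Invertible networks are known to approximate diffeomorphisms (Teshima et al., 2020; Duan et al., 2022), and Lemma 3 uses the flow discretization from that literature. Shape constraints are also known to be costly: monotone threshold networks can be exponentially larger than unconstrained ones (Mikulincer and Reichman, 2022). Recognizing convexity after a fixed logarithmic change of variables is NP-hard (Zheng et al., 2026). For GONs we obtain an uncomputable size gap and an undecidable recognition problem.

### 2.2 Closest Related Work in Topology

Cellular sets, and the shrinking argument behind Lemma 2, are due to Brown (1960). Homeomorphisms in dimension four need not be limits of diffeomorphisms (Donaldson and Sullivan, 1989). That fact alone does not limit GONs, because both layers may be changed. We use exotic copies of $\mathbb R^4$ to obtain an obstruction that depends only on the function.

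Novikov proved that spheres of dimension at least five cannot be recognized (Volodin et al., 1974). Nabutovsky (1995) derived uncomputable bounds for straightening hyperspheres in $\mathbb R^D$, $D\ge6$, and we follow his strategy of turning undecidability into size bounds. To reach $D=5$ we replace a single sphere by a tower of 2-complexes, which avoids the recognition problem for the 4-sphere. The classical theorems we use are stated in Appendix A.1.

## 3 The Closure of Global Optimization Networks

We first define the models and then characterize their limits. Proofs are in Appendix A.

### 3.1 Definitions

Let $I=[-1,1]^D$, and let $\|\cdot\|$ be the supremum norm on $I$. A *target* is a continuous $g:I\to[0,\infty)$ that vanishes on $\partial I$. Any continuous function tending to $-\infty$ takes this form after truncation at a low level, a shift and a rescaling.

A *GON* is a function $h=u\circ c$, where $c$ is a continuous bijection from $\mathbb R^D$ onto a convex set containing $0$, and $u$ is non-increasing along rays from $0$. By invariance of domain, $c$ is a homeomorphism onto an open set. We do not require $u$ to be continuous. The GON is *smoothable* if, on $I$, the map $c$ is a uniform limit of smooth embeddings $\mathbb R^D\to\mathbb R^D$.

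A *calibrated network* is a GON of the form
$$h(x)=m-\|c(x)\|_1,$$
where $c$ alternates invertible affine maps with calibrator layers. A calibrator layer applies an increasing PLF bijection of $\mathbb R$ to each coordinate. The *size* of the network is its number of real parameters. Its maximizer is computed by inverting one layer at a time. Rounding the corners of the PLFs shows that it is smoothable.

Write $\operatorname{err}(g)$ for the infimum of $\|g-h\|$ over all GONs, and $\operatorname{err}_{\rm net}(g)$ for the infimum over calibrated networks.

We use the uniform norm because the constraint is invisible on finite samples. For $D\ge2$, a diffeomorphism can send any tuple of distinct points to any other. A GON can thus interpolate arbitrary labels while placing its maximizer at any unsampled point.

### 3.2 The Cell Defect Determines the Error

A *cell* is an open subset of $\mathbb R^D$ homeomorphic to $\mathbb R^D$. It is *smooth* if it is diffeomorphic to $\mathbb R^D$. A compact set is *cellular* if each of its neighborhoods contains a cell that contains it.

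For a target $g$, put $K_t=\{g\ge t\}$ and $U_t=\{g>t\}$. The *cell defect* $\Delta(g)$ is the infimum of all $\delta>0$ such that, for every $t\in[\delta,\max g]$, some cell $V$ satisfies
$$K_t\subset V\subset U_{t-\delta}. \tag{1}$$
It measures how far a level must be lowered before the superlevel set can be enclosed in a cell. Define $\Delta_s(g)$ in the same way with smooth cells.

**Theorem 1:** For every $D\ge1$ and every target $g$,
$$\tfrac12\Delta(g)\le\operatorname{err}(g)\le\Delta(g),\qquad
\tfrac12\Delta_s(g)\le\operatorname{err}_{\rm net}(g)\le\Delta_s(g).$$
In particular, $g$ is a uniform limit of GONs if and only if $K_t$ is cellular for every $t\in(0,\max g]$.

For $D=1$ the cellular sets are the compact intervals, which recovers unimodality. The lower bounds come from the following property of GONs.

**Lemma 1:** Let $A\subset U\subset I$, with $A$ compact and nonempty and $U$ open in $\mathbb R^D$. If a GON $h=u\circ c$ satisfies $\inf_Ah>\sup_{\partial U}h$, then some cell $V\subset U$ contains both $A$ and $c^{-1}(0)$. If $h$ is smoothable, then $V$ can be chosen smooth.

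### 3.3 Relation to Functions Without Spurious Critical Points

Calibrated networks have the same closure as a familiar class from nonconvex optimization.

**Prop. 1:** Let $f:\mathbb R^D\to\mathbb R$ be smooth and tend to $-\infty$, and suppose all its critical points are global maximizers. Then $f$ is a locally uniform limit of calibrated networks. Conversely, every calibrated network is a locally uniform limit of such functions. This holds for every $D$.

## 4 Constructing GONs from Cells

We next build the approximations and ask how large they must be.

### 4.1 Stacking Nested Cells

One invertible layer can serve any finite nested family of cells.

**Lemma 2:** Let $A_1\subset V_1\subset A_2\subset\dots\subset A_n\subset V_n$, where the $A_j$ are nonempty compact sets and the $V_j$ are bounded cells. Then some continuous GON $h$ satisfies
$$\sum_j\mathbf 1_{A_j}\le h\le\sum_j\mathbf 1_{V_j}. \tag{2}$$

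**Lemma 3:** If the cells in Lemma 2 are smooth, then on any compact set a calibrated network satisfies (2) up to an arbitrarily small additive error.

### 4.2 Network Size in Each Dimension

Let $\omega_g(s)=\max\{|g(x)-g(x')|:\|x-x'\|_\infty\le s\}$. A lattice of mesh $1/n$ approximates any target to within $\omega_g(1/n)$.

Call $N:\mathbb N\to\mathbb N$ a *rate with constant $C$* if the following holds for every $n$: each target $g$ that is a GON on $I$ lies within $C\omega_g(1/n)$ of a calibrated network of size at most $N(n)$.

**Theorem 2:**

(a) For $D\le3$ there is a computable rate with constant $4$.

(b) For $D=4$ there is no rate. Some continuous GON $g$ is a target with range $[0,1]$ and satisfies $\|g-h\|\ge\frac12$ for every smoothable GON $h$.

(c) For $D\ge5$ there is a rate with constant $4$, but no computable rate with any constant.

The negative part of (c) holds for every family of GONs whose members of size at most $N$ are described by a first-order formula over the real field that is computable from $N$. This includes architectures built from ReLUs, PLFs, lattices and polynomials.

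### 4.3 The GON Constraint Cannot Be Tested

Zhao et al. (2022) gave linear inequalities that decide whether a lattice is unimodal. No comparable test exists for closeness to a GON, even an approximate one.

**Theorem 3:** Let $D\ge5$ and $0<\epsilon<\frac12$. There is a computable sequence of rational piecewise linear targets $g_i$ with range $[0,1]$ such that:

(a) Each $g_i$ has either $\operatorname{err}(g_i)\le\epsilon$ or $\operatorname{err}(g_i)=\frac12$, and no algorithm decides which.

(b) There is no computable $\kappa(i)$ such that, in the first case, error below $\frac12$ is always attained with a $\kappa(i)$-bi-Lipschitz invertible layer.

For $D\ge7$ one may take $\epsilon=0$.

An error of $\frac12$ is attained by a constant, so the gap in (a) is as large as possible. Part (b) places no restriction on the architecture.

## 5 Conditional Global Optimization Networks

Let $Z\subset\mathbb R^M$ be compact. A *deep CGON* is a family of GONs $h(x,z)=u_z(c_z(x))$ in which $c_z(x)$ is jointly continuous and the maximizer $c_z^{-1}(0)$ is continuous in $z$. The CGON of Zhao et al. (2022) inserts $z$ through a single shift. We allow it to enter every layer.

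**Theorem 4:** Let $g$ be continuous on $I\times Z$, suppose every slice $g_z=g(\cdot,z)$ is a target, and put $\Delta^*=\sup_z\Delta(g_z)$.

(a) The infimum of the uniform error over deep CGONs lies between $\frac12\Delta^*$ and $(2M+3)\Delta^*$. For $D\ne4$ the upper bound holds for calibrated networks in which $z$ enters only through the offset $m(z)$ and through linear shifts between layers.

(b) If $M\ge2$ is even and $D\ge M(M+2)/4$, then for some $Z$ and $g$ we have $\Delta^*\le1$, while every deep CGON has error at least $M/4$.

Thus a conditional objective is a limit of deep CGONs exactly when each slice is a limit of GONs. Under misspecification, the worst-case error grows linearly with the number of conditional inputs.

## 6 Conclusions

The shape constraint imposed by a GON is cellularity of its superlevel sets. Except in dimension four, stacked calibrators and linear maps with the fixed head $m-\|y\|_1$ reach the whole class. Their size can be bounded computably exactly when $D\le3$. In higher dimensions, any effective approximation guarantee must assume more about the target than its shape and its oscillation at the working resolution.

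## Appendix A: Proofs

### A.1 Results Used Without Proof

We use general position and uniqueness of regular neighborhoods (Rourke and Sanderson, 1972), together with the following facts. PL means piecewise linear.

**(F1)** Nonempty open star-shaped sets are smooth cells. For $D\ne4$ every cell is smooth (Moise, 1952; Munkres, 1960; Stallings, 1962). Some cell in $\mathbb R^4$ is not smooth (DeMichelis and Freedman, 1992).

**(F2)** Suppose every compact subset of an open set $E\subset\mathbb R^D$ lies in a smooth cell contained in $E$. Then $E$ is a smooth cell (Brown and Stallings; see Milnor, 1964).

**(F3)** There is a computable sequence of finite presentations of groups $G_i$, with $H_1(G_i)=H_2(G_i)=0$, such that triviality of $G_i$ is undecidable (Novikov; see Volodin et al., 1974, and Chernavsky and Leksine, 2006).

**(F4)** Let $T$ be a simply connected PL $D$-manifold. Let $X\subset\operatorname{int}T$ be a compact polyhedron, null-homotopic in $T$, with $\dim X\le D-3$ and $2\dim X\le D-1$. Then $X$ lies in the interior of a PL $D$-ball in $\operatorname{int}T$. This is the simply connected case of Zeeman's engulfing theorem.

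**(F5)** Every compact 3-manifold in $S^3$ has a finite system of disjoint PL spheres such that cutting along them and capping with balls leaves irreducible pieces. Irreducibility is decidable, so such a system can be found by search (Kneser and Haken; see Matveev, 2007).

**(F6)** The first-order theory of the real field is decidable (Tarski, 1951).

Throughout, $\chi$ is a smooth non-increasing function equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

### A.2 GONs Separate Levels by Cells

*Proof of Lemma 1.* The set $C=\{sy:y\in c(A),\ 0\le s\le1\}$ is compact and star-shaped, and $u\ge\inf_Ah$ on it. Hence $c^{-1}(C)$ is connected, contains $A$ and misses $\partial U$. It therefore lies in $U$.

The open $\eta$-neighborhood $C_\eta$ of $C$ is also star-shaped. For small $\eta$ its closure lies in the open set $c(U)$. By (F1), $V=c^{-1}(C_\eta)$ is a cell with the required properties.

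Now let $c'$ be a smooth embedding sufficiently close to $c$ on $I$. Then $c'$ maps $A\cup\{c^{-1}(0)\}$ into $C_\eta$. The closure of $C_\eta$ has positive distance from $c(\partial U)$, so homotopy invariance of degree gives $C_\eta\subset c'(U)$. Thus $c'^{-1}(C_\eta)$ is the required smooth cell. ∎

### A.3 Nested Cells Give a GON

*Proof of Lemma 2.* Fix any norm $|\cdot|$ and a point $p\in A_1$. For each $j$ choose a homeomorphism $\varphi_j:\mathbb R^D\to V_j$. Choose also a smooth, compactly supported $\beta_j\ge0$ that equals $1$ on a round ball containing $\varphi_j^{-1}(A_j)$. Transport the flow of
$$\dot y=-\beta_j(y)\,\bigl(y-\varphi_j^{-1}(p)\bigr) \tag{3}$$
to $V_j$, and extend it by the identity. This gives homeomorphisms $\psi_j^\tau$ of $\mathbb R^D$ that are supported in $V_j$ and fix $p$. They contract $A_j$ uniformly to $p$ as $\tau\to\infty$.

Set $c_{n+1}(x)=x-p$. For $j=n,\dots,1$ define
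$$r_j=\min_{x\notin V_j}|c_{j+1}(x)|>0,\qquad c_j=c_{j+1}\circ\psi_j^{\tau_j},$$
taking $\tau_j$ so large that $|c_j|\le r_j/2$ on $A_j$. This is possible because $c_{j+1}(p)=0$.

Let $c=c_1$. Each $\psi_i^{\tau_i}$ with $i<j$ maps $A_j$ onto itself and fixes its complement pointwise. Consequently
$$|c|\le r_j/2\ \text{ on }A_j,\qquad |c|\ge r_j\ \text{ outside }V_j. \tag{4}$$
The function $h=\sum_j\chi(|c|/r_j)$ is a continuous GON satisfying (2). ∎

*Proof of Lemma 3.* Run the same construction with smooth charts and with a norm $|\cdot|$ that is smooth away from $0$ and within a factor $1+\eta$ of $\|\cdot\|_1$. For $\eta'>0$ put
$$F(r)=\eta' r+\sum_j\bigl(1-\chi(r/r_j)\bigr),\qquad R(y)=F(|y|)\,y/|y|.$$
The function $F$ has positive derivative, is unbounded, and is linear near $0$. So $R$ is a diffeomorphism. Taking $\eta$ and then $\eta'$ small makes $n-\|R\circ c\|_1$ arbitrarily close to $h$ on the given compact set. It remains to approximate $R\circ c$.

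The map $R\circ c$ is the time-one map of a vector field $\xi(x,s)$ that is piecewise continuous in $s$ and locally Lipschitz in $x$. To obtain $\xi$, concatenate the flows (3), the translation, and the radial isotopy with profile $(1-s)r+sF(r)$.

Work on a compact neighborhood of all relevant trajectories. By the universal approximation theorem, $\xi$ is uniformly close there to a field $\tilde\xi$ that is piecewise constant in $s$ and is a finite sum of terms
$$a\,\phi(\langle b,x\rangle),\qquad a,b\in\mathbb R^D,\quad \phi\text{ a PLF}.$$
After a small perturbation, $\langle a,b\rangle\ne0$ in every term. Grönwall's inequality, applied with the Lipschitz constant of $\xi$, shows that the two flows are close.

Since $\tilde\xi$ is Lipschitz in $x$, its flow is a locally uniform limit of compositions of Euler steps
$$x\mapsto x+\tau a\,\phi(\langle b,x\rangle).$$
Take as coordinates $y_1=\langle b,x\rangle$ and $D-1$ independent linear forms vanishing on $a$. In these coordinates the step changes only $y_1$, by $y_1\mapsto y_1+\tau\langle a,b\rangle\phi(y_1)$. For small $\tau$ this is an increasing PLF bijection. Each step is therefore a calibrator layer between two invertible linear maps. ∎

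### A.4 The Closure of GONs

*Proof of Theorem 1.* Suppose $\|g-h\|<\delta/2$, and let $t\in[\delta,\max g]$. Then
$$\inf_{K_t}h>t-\delta/2>\sup_{\partial U_{t-\delta}}h.$$
Lemma 1 gives (1), with a smooth cell if $h$ is a calibrated network. This proves both lower bounds.

Now let $\delta>\Delta(g)$. For $1\le j\le\max g/\delta$ choose cells with $K_{j\delta}\subset V_j\subset U_{(j-1)\delta}$. In reverse order these sets are nested as in Lemma 2. The resulting GON satisfies
$$\lfloor g/\delta\rfloor\le h\le\lceil g/\delta\rceil,$$
so $\|g-\delta h\|\le\delta$. If there is no such $j$, take $h=0$. For $\delta>\Delta_s(g)$, Lemma 3 gives the same bound for networks, up to an arbitrarily small error.

Finally, the sets $U_{t-\delta}$ form a neighborhood basis of $K_t$ as $\delta\downarrow0$. Hence $\Delta(g)=0$ exactly when every $K_t$ is cellular. ∎

*Proof of Prop. 1.* Fix $t\le\max f$ and $\delta>0$, and take an open round ball $B\supset\{f\ge t\}$. Multiply $\nabla f$ by a nonnegative, compactly supported smooth cutoff that vanishes on $\{f\ge t\}$ and equals $1$ on $\{\inf_Bf\le f\le t-\delta\}$. The gradient is bounded away from zero on the latter compact set.

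In finite time the flow of this field carries $B$ into $\{f>t-\delta\}$ while fixing $\{f\ge t\}$. The image of $B$ is a smooth cell between these two sets. Apply Lemma 3 to the levels $\max f-j\delta$, as in the preceding proof.

For the converse, smooth the PLFs and replace $\|y\|_1$ by $\sum_d(y_d^2+\eta^2)^{1/2}$. The result tends to $-\infty$ and has one critical point. ∎

### A.5 A Rate Exists Outside Dimension Four

Let $D\ne4$, and let $g\neq0$ be a target that is a GON. Put $\omega=\omega_g(1/n)$. Since $g$ vanishes on $\partial I$, we have $\max g\le n\omega$.

For $1\le j\le J=\lfloor\max g/2\omega\rfloor$, let $P_j$ be the union of the closed grid cubes of side $1/n$ that meet $K_{2j\omega}$. Then
$$K_{2j\omega}\subset\operatorname{int}P_j,\qquad P_j\subset K_{(2j-1)\omega}.$$
It follows that $H=\sum_j\mathbf 1_{P_j}$ satisfies $\|g-2\omega H\|\le2\omega$.

Call a chain $P_1\supset\dots\supset P_J$ of nonempty unions of grid cubes *admissible* if $J\le n$ and each $P_{j+1}$ lies in a cell contained in $\operatorname{int}P_j$. Our chain is admissible, because $\Delta(g)=0$ provides a cell between $K_{(2j+1)\omega}$ and $U_{2j\omega}$.

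For any admissible chain, enclose $P_1$ in a large open cube. All the cells are smooth by (F1), and the two sides of (2) lie between $H$ and $H+1$. Lemma 3, followed by subtraction of $\frac12$, gives a calibrated network $h$ with $\|h-H\|\le1$.

There are finitely many admissible chains for each $n$. Let $N(n)$ be the maximum over them of the least size of such a network. Multiplication by $2\omega$ can be absorbed into the parameters, and $\|g-2\omega h\|\le4\omega$. Hence $N$ is a rate with constant $4$. (The zero target is trivial and is excluded from the definition of a rate.)

### A.6 The Rate Is Computable in Dimensions One to Three

*Proof of Theorem 2(a).* For an admissible chain, the least size above can be computed by trying each size in turn and using (F6). So it suffices to decide, for rational polyhedra $P\subset\operatorname{int}P'$, whether a cell lies between them. For $D=1$ this is immediate.

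Let $D\in\{2,3\}$ and $A=S^D\setminus\operatorname{int}P'$. A cell exists if and only if a PL sphere separates $P$ from $A$. In one direction, take a large round sphere in a smooth chart of the cell and approximate it by a PL sphere. The other direction is the Schoenflies theorem.

Remove an open regular neighborhood of $P\cup A$ from $S^D$. A separating sphere can be pushed into a component $Y$ of what remains. Each component of $S^D\setminus Y$ must then meet only one of $P$ and $A$. Test this condition for every $Y$. When it holds, color each boundary component of $Y$ according to which of the two sets it faces. We must decide whether a sphere in $Y$ separates the two colors.

For $D=2$ one always does, because $Y$ is a connected planar surface. For $D=3$, compute a sphere system as in (F5). We claim that a separating sphere exists exactly when no piece has original boundary components of both colors.

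Suppose no piece has both colors. Color the pieces accordingly, with uncolored pieces colored arbitrarily, and keep the spheres that lie between different colors. While two or more spheres remain, some two border a common region of $Y$, and we join them by a tube in that region. This ends with one sphere that separates the colors.

Conversely, suppose a sphere separates two boundary components of one piece. Surgery along innermost discs turns it into a collection of spheres disjoint from the system, with the same mod 2 homology class. One of them meets an arc joining the two components within the piece an odd number of times. That sphere lies in the piece and bounds no ball there after capping, which contradicts irreducibility. ∎

### A.7 Networks Are Not Dense in Dimension Four

*Proof of Theorem 2(b).* By (F1) there is a cell $E$ that is not smooth. We may place it inside $\operatorname{int}I$, which is diffeomorphic to $\mathbb R^4$. By (F2), some nonempty compact $A\subset E$ lies in no smooth cell contained in $E$.

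Lemma 2 gives a continuous GON $g$ with $\mathbf 1_A\le g\le\mathbf 1_E$. If a smoothable GON had $\|g-h\|<\frac12$, then Lemma 1 would give a smooth cell between $A$ and $E$. This is a contradiction. ∎

### A.8 Undecidability from Dimension Five On

*Proof of Theorem 3.* Let $G=G_i$ be as in (F3), and let $Q$ be its presentation 2-complex. Fix an integer $L\ge1/\epsilon$.

**A self-map of $Q$.** The group $H_2(Q)$ is the kernel of the boundary map on the free abelian group $C_2$ of cellular 2-chains. The image of that map is free, so there is a projection $\Pi:C_2\to H_2(Q)$. Hopf's exact sequence
$$\pi_2(Q)\to H_2(Q)\to H_2(G)=0$$
shows that every class in $H_2(Q)$ is spherical.

Modify the identity of $Q$ inside each 2-cell $e$ by adding a sphere of class $-\Pi(e)$. The resulting map $f:Q\to Q$ fixes the 1-skeleton and acts on $C_2$ as $\mathrm{id}-\Pi$. So $f$ induces the identity on $\pi_1$ and zero on $H_2$.

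**The tower.** Since $D\ge5$, general position gives a rational PL embedding $e_L:Q\to\operatorname{int}I$. Let $T_L\subset\operatorname{int}I$ be a regular neighborhood of its image. Given $e_{j+1}$ and $T_{j+1}$, approximate $e_{j+1}\circ f$ by a rational PL embedding $e_j$. Take a regular neighborhood $T_j\subset\operatorname{int}T_{j+1}$ of $e_j(Q)$. In the tower
$$T_0\subset T_1\subset\dots\subset T_L,$$
every inclusion is an isomorphism on $\pi_1\cong G$ and is zero on $H_2$.

Such a tower can be computed from $i$ by enumerating rational embeddings and their second derived neighborhoods. Containment and the condition on $H_2$ are decidable. An isomorphism between finite presentations has a finite certificate. The search ends because a tower exists.

Choose rational PL functions $f_j$ with $\mathbf 1_{T_j}\le f_j\le\mathbf 1_{\operatorname{int}T_{j+1}}$, and set
$$g_i=\frac1L\sum_{j=0}^{L-1}f_j.$$

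**If $G$ is nontrivial,** the inclusion $T_0\subset T_L$ is nonzero on $\pi_1$, so it does not factor through a cell. We have $g_i=1$ on $T_0$ and $g_i=0$ on $\partial T_L$. Lemma 1 gives $\operatorname{err}(g_i)\ge\frac12$, and a constant attains this.

**If $G$ is trivial,** then $Q$ is homotopy equivalent to a wedge of 2-spheres and $T_{j+1}$ is simply connected. The map $e_j:Q\to T_{j+1}$ is zero on $H_2=\pi_2$, so it is null-homotopic. By (F4), $e_j(Q)$ lies in a cell inside $\operatorname{int}T_{j+1}$.

This cell contains a small regular neighborhood of $e_j(Q)$. A homeomorphism supported in $\operatorname{int}T_{j+1}$ carries that neighborhood onto $T_j$. Hence there are cells $T_j\subset V_j\subset T_{j+1}$. Lemma 2, after division by $L$, gives a continuous GON $\bar g_i$ that is a target and satisfies
$$\|g_i-\bar g_i\|\le1/L. \tag{5}$$
Together with (F3), this proves (a).

**Distortion.** Suppose a $\kappa$-bi-Lipschitz layer $c$ attains error below $\frac12$. Let $\gamma$ be an edge loop in $T_0$. By the proof of Lemma 1, the maps $c^{-1}(s\,c(\gamma))$, $0\le s\le1$, contract $\gamma$ inside $T_L$. The Lipschitz constant of this homotopy is bounded computably in terms of $\kappa$ and $\gamma$. Simplicial approximation then gives a simplicial null-homotopy of computably bounded size.

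If a computable $\kappa(i)$ existed, a finite search for such null-homotopies of the generators would decide whether $G_i$ is trivial. This proves (b).

**The case $\epsilon=0$.** Let $D\ge7$. Attach 3-cells to $Q$ along spheres representing a basis of $H_2(Q)$, found by search. The result is an acyclic 3-complex $X$ with fundamental group $G$. Embed it in $\operatorname{int}I$ as a full subcomplex of a rational triangulation of $I$. Let $g_i$ be linear on simplices, equal to $1$ at the vertices of $X$ and $0$ at the others.

The set $\{g_i>0\}$ deformation retracts to $X$, so Lemma 1 gives error $\frac12$ if $G$ is nontrivial. If $G$ is trivial, then $X$ is contractible. The sets $K_t$ with $0<t<1$ are regular neighborhoods of $K_1=X$. The argument above, using (F4), puts a cell between any two of these superlevel sets. Thus $\Delta(g_i)=0$. Part (b) follows as before. ∎

*Proof of Theorem 2(c).* A rate exists by Section A.5. Suppose $N$ is a computable rate with constant $C$, and run the tower construction with $L>6C+2$.

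Given $i$, compute $n$ with $\omega_{g_i}(1/n)\le1/L$. If $G_i$ is trivial, then (5) gives $\omega_{\bar g_i}(1/n)\le3/L$. Some network of size at most $N(n)$ is then within $(3C+1)/L<\frac12$ of $g_i$. If $G_i$ is nontrivial, no GON has error below $\frac12$.

By (F6) we can decide whether a network of that size and error exists. This contradicts (F3). The argument uses only that the models are GONs with a computable first-order description. ∎

### A.9 Gluing GONs over the Conditional Inputs

*Proof of Theorem 4(a).* The lower bound is Theorem 1 applied to each slice. For the upper bound, fix $\delta>\Delta^*$ and put $k=M+1$.

Extend $g$ outside $I$ by $-\operatorname{dist}_\infty(x,I)$, and define
$$m(z)=\max g_z,\qquad d(x,z)=m(z)-g(x,z),\qquad S_j(z)=\{x:d(x,z)\le j\delta\}.$$
Fix $n\ge k$ with $n\delta\ge\max g$.

**Local cells.** For each $z$ and each $0\le j\le n$ there is a bounded cell with
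$$S_j(z)\subset V,\qquad \overline V\subset\{x:d(x,z)<(j+1)\delta\}. \tag{6}$$
Indeed, either (1) applies or the set on the right is an open cube. In both cases we shrink the cell to a large round ball in its chart. The inclusions (6) persist for nearby $z$.

Take the open vertex stars of the barycentric subdivision of a fine triangulation of $\mathbb R^M$. They give a finite cover $\{O_a\}$ of $Z$ with colors $0,\dots,M$, in which sets of the same color are disjoint. We may assume that fixed cells $V_{a,j}$ satisfy (6) throughout $O_a\cap Z$.

Choose a partition of unity $w_a$ on $Z$ with compact supports in $O_a$. Choose continuous cutoffs $\lambda_a\in[0,1]$, also compactly supported in $O_a$, that equal $1$ on $\operatorname{supp}w_a$.

**A continuous center.** Let $W_i(z)$ be the total weight of the colors up to $i$, with $W_{-1}=0$. We define continuous maps $q_i$ on $\{W_i>0\}$ with $q_i(z)\in S_{i+1}(z)$.

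Outside the sets of color $i$, put $q_i=q_{i-1}$. On a set $O_a$ of color $i$, with chart $\varphi:\mathbb R^D\to V_{a,i}$, put
$$q_i=\varphi\Bigl(\frac{W_{i-1}}{W_i}\,\varphi^{-1}(q_{i-1})\Bigr),$$
interpreted as $\varphi(0)$ when $W_{i-1}=0$. This is well defined by (6). It is continuous because $\varphi^{-1}(S_i(z))$ is locally bounded in $z$, and it agrees with $q_{i-1}$ where $w_a=0$. So $p=q_M$ is continuous on $Z$, and $p(z)\in S_k(z)$.

**Stacking.** Assign each level $j\in\{k,\dots,n\}$ the color $j\bmod k$. If $z$ lies in a set $O_a$ of that color, put $\theta_j(z)=w_a(z)$, and let $\psi_{j,z}$ be the flow (3) in $V_{a,j}$ toward $p(z)$ for time $\lambda_a(z)\tau_j$. The ball in (3) is chosen large enough for all $z\in\operatorname{supp}\lambda_a$. For other $z$, put $\theta_j(z)=0$ and $\psi_{j,z}=\mathrm{id}$.

These maps depend continuously on $z$. By (6), $\psi_{i,z}$ is supported in $S_j(z)$ whenever $i<j$. Compose them as in Lemma 2, starting from $x\mapsto x-p(z)$. By compactness, the radii $r_j$ and times $\tau_j$ can be chosen independently of $z$. The resulting $c_z$ satisfies (4), with $A_j=S_j(z)$, whenever $\theta_j(z)>0$. Define
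$$H=\sum_{j=k}^n\theta_j(z)\Bigl(1-\chi\bigl(|c_z(x)|/r_j\bigr)\Bigr),\qquad h=m(z)-k\delta H.$$
Then $h$ is a deep CGON with maximizer $p(z)$.

**The error.** The $j$th term of $H$ is $0$ when $d\le j\delta$, and it is $\theta_j$ when $d\ge(j+1)\delta$. Any $k$ consecutive weights $\theta_j$ sum to $1$, so $\ell$ consecutive weights sum to within $1$ of $\ell/k$. On $I\times Z$ this gives
$$d-(2k+1)\delta\le k\delta H\le d+k\delta.$$
Hence $|g-h|\le(2M+3)\delta$.

For $D\ne4$ the cells are smooth, and the proof of Lemma 3 applies uniformly in $z$. Use ridge terms $a\,\phi(\langle b,x\rangle+\langle e,z\rangle)$. Each Euler step is then a calibrator layer between two affine maps whose shifts are linear in $z$. ∎

### A.10 The Factor $M$ Is Necessary

*Proof of Theorem 4(b).* Let $k=M/2$, and let $Z$ be a copy of $\mathbb{RP}^k$ in $\mathbb R^{2k}$, which exists by Whitney's embedding theorem. Regard the first $k(k+1)$ coordinates of $x$ as a $(k+1)\times k$ matrix. For $z=[v]$ with $v\in S^k$, define nested spheres
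$$X_j(z)=\bigl\{\tfrac12\,va^{\mathsf T}:a\in S^j\subset\mathbb R^k\bigr\},\qquad 0\le j\le k-1,$$
with any remaining coordinates equal to zero.

Each $X_j$ bounds a hemisphere of $X_{j+1}$. A hemisphere is a smoothly embedded disc, so it has arbitrarily small cell neighborhoods. Put $\rho_{k-1}=\frac14$. Working downward, choose $\rho_j>0$ so that the closed $\rho_j$-neighborhood of $X_j$ lies in a cell $V_j$ contained in the $\rho_{j+1}/2$-neighborhood of $X_{j+1}$. The configurations for different $z$ are congruent, so the radii can be chosen independently of $z$. Set
$$g(x,z)=\sum_{j=0}^{k-1}\chi\bigl(\operatorname{dist}(x,X_j(z))/\rho_j\bigr).$$
Each slice is a target with maximum $k$. For $j\le k-2$,
$$\{g_z>k-1-j\}\subset V_j\subset\{g_z\ge k-1-j\},$$
and therefore $\Delta(g_z)\le1$.

Suppose a deep CGON has error below $k/2$. By Lemma 1, its maximizer lies in $\{g_z>0\}$ for every $z$. The matrix part $p(z)$ of that maximizer is thus within $\frac14$ of some $\frac12va^{\mathsf T}$. It follows that $v\mapsto p([v])^{\mathsf T}v$ is a continuous odd map from $S^k$ to $\mathbb R^k\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. ∎

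## Appendix B: Open Questions

The rate in Theorem 2(a) comes from a decision procedure, and we have not made it explicit. We do not know whether it can be polynomial for $D=2$ or $D=3$.

In dimension four, Theorem 1 identifies the limits of networks as the targets with $\Delta_s(g)=0$. We do not know whether this smaller class has a computable rate.

Theorem 3 shows that exact membership in the closure is undecidable for $D\ge7$. For $D=5$ and $D=6$ we proved undecidability only with an arbitrarily small positive tolerance.
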